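# Graphical Time Warping for Periodic Curves: Flows, Winding Numbers and Cycle Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical time warping (GTW) aligns $N$ pairs of curves jointly. It penalizes the area between warping paths that are adjacent in a structure graph, and it is solved by one minimum cut. That construction needs paths with endpoints. We ask what remains of it for periodic curves, whose warping paths are loops on a torus. The answer depends on the cycle rank $r$ of the structure graph.

For polynomially bounded integer costs, one minimum-cost flow gives the optimum on trees and a 2-approximation on every graph. A randomized algorithm finds the optimum in general with about $2^r$ flows and as many integer programs in $r+1$ variables.

Conversely, if the pointwise cost function is arbitrary, *every* connected structure graph encodes satisfiability on $r/2$ variables, and on $r$ variables if it is bipartite. The problem is therefore NP-hard already on ladders. Under the strong exponential time hypothesis, it has no algorithm of time $(2-\varepsilon)^r$ times a polynomial on pixel grids. Under the Unique Games Conjecture, improving the factor 2 on general graphs is NP-hard.

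## 1 Introduction

Many curves have no beginning. Heartbeats, gait cycles and calcium oscillations repeat, and the contour of a shape closes on itself. For a single pair of such curves, cyclic alignment is classical and costs little more than dynamic time warping (DTW) [2].

When many related pairs must be aligned, Wang et al. [1] showed how to couple their warping paths along any structure graph and still find the global optimum. Their method, GTW, treats a path as a cut between the region below it and the region above it. A loop that winds around a torus has no such regions. Unrolling the period does not settle the matter. Around the core of a spiral wave the delay advances by a whole period, so no unrolling is consistent between all neighbors.

We study the periodic version of their problem,

$$\min_{P_1,\dots,P_N}\ f(P)=\sum_{n=1}^N cost(P_n)+\kappa\sum_{(m,n)\in E}dist(P_m,P_n). \tag{1}$$

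Here the $P_n$ are loops, $dist$ is the least area bounded by two loops, and $G=(V,E)$ is a connected structure graph. We call (1) *cyclic GTW*. To our knowledge it has not been studied.

Let $K$ be the period, $M=(N+|E|)K^2$ the order of the size of the GTW graph, and $r=|E|-N+1$ the cycle rank. For polynomially bounded integer costs we prove the following.

- One flow computation, taking time $M^{1+o(1)}$, is exact on trees (Theorem 1). It is within a factor 2 on every graph (Theorem 2).
- With high probability, $O(2^rr^2\log^2M)$ flow computations and small integer programs give the optimum (Theorem 3). With the integer programming algorithm of the recent preprint [17], the total time is $2^{O(r)}M^{1+o(1)}$.
- For arbitrary pointwise costs, every graph encodes satisfiability on $\lceil r/2\rceil$ variables (Theorem 4). Under the exponential time hypothesis, complete graphs thus need time $2^{\Omega(N^2)}$.
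- For arbitrary pointwise costs and graphs, the factor 2 is optimal under the Unique Games Conjecture, unless P = NP (Theorem 5).

The role of the cycle rank is due to warping. If only rigid cyclic shifts are allowed, dynamic programming solves (1) in polynomial time on graphs of bounded treewidth. With warping, treewidth two is already hard.

Later work on GTW, such as BILCO [4], speeds up the non-periodic problem. Schmidt et al. [3] match one pair of closed contours by graph cuts. Bulteau et al. [5] prove hardness for a different problem, the consensus of circular strings. The rigid-shift case of (1) is a discrete total cyclic variation problem, for which Cremers and Strekalovskiy [6] give convex relaxations and NP-hardness.

Several of our tools are known. Lemma 3 is an instance of the duality between homologous chains and flows [7, 8]. Winding numbers are also used to partition the states of oscillator networks [9]. Theorem 2 adapts Karp's random cutting of a circle [10]. Theorem 3 combines the centerpoint idea of Basu and Oertel [11] with the hashing of Valiant and Vazirani [12]. Theorem 5 is in the spirit of the gap-to-hardness results for metric labeling [13], but we give a direct reduction.

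## 2 Problem Formulation

We are given $N$ pairs of curves $(x_n,y_n)$ of period $K\ge3$. The *torus grid* has nodes $\mathbb Z_K^2$ and arcs from $(i,j)$ to $(i+1,j)$, $(i,j+1)$ and $(i+1,j+1)$. Its set $\mathcal F$ of faces consists of $2K^2$ triangles of area $1/2$.

**Definition 1 – cyclic path.** A cyclic path is a closed walk in the torus grid whose steps add up to $(K,K)$. We identify it with its vector of arc counts. The main diagonal is denoted by $P^0$.

**Definition 2 – alignment cost.** Given arc weights $w_n\ge0$, let $cost(P_n)=\langle w_n,P_n\rangle$. In the model of [1], an arc leaving $(i,j)$ has weight $g(x_n[i]-y_n[j])$, where $g$ is any nonnegative function.

Our algorithms allow arbitrary arc weights. Our reductions use only *node costs*, that is, weights that depend on the tail of the arc. Any node costs arise from curves and a suitable $g$. Indeed, for $x_n[i]=K(nK+i)$ and $y_n[j]=-j$ with $0\le i,j<K$, all the differences are distinct.

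**Definition 3 – distance between cyclic paths.** For $z\in\mathbb Z^{\mathcal F}$ and an arc $a$, let $\partial z(a)=z(\mathrm{right}(a))-z(\mathrm{left}(a))$, where $\mathrm{right}(a)$ and $\mathrm{left}(a)$ are the two faces beside $a$. Define

$$dist(P,Q)=\min\{\tfrac12\|z\|_1:\ z\in\mathbb Z^{\mathcal F},\ \partial z=P-Q\}.$$

This is the least area of a region, counted with multiplicity, whose boundary is $P-Q$. For two ordinary warping paths enclosing at most half of the square, it is the distance of [1] (Lemma 5).

The graph $G$ is simple, and each edge has a fixed orientation. Components can be treated separately, so we assume that $G$ is connected. The weights and $\kappa/2$ are nonnegative integers of size $M^{O(1)}$. Algorithms may be randomized, and they succeed with high probability.

## 3 Methods

We attach an integer to each edge of $G$ and show that, once these integers are fixed, (1) is a flow problem. We then show how to choose them.

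### 3.1 Graph construction

**Definition 4 – potential and twist.** A *potential* of a cyclic path $P$ is a vector $z\in\mathbb Z^{\mathcal F}$ with $P=P^0+\partial z$. A *twist* is a vector $t\in\mathbb Z^E$. For potentials $z_1,\dots,z_N$, put

$$F(z,t)=\sum_n\langle w_n,P^0+\partial z_n\rangle+\frac\kappa2\sum_{e=(m,n)\in E}\|z_m-z_n-t_e\|_1,\qquad \Phi(t)=\min_zF(z,t),$$

where $t_e$ is subtracted from every coordinate. The signed sum of $t$ around a cycle of $G$ is a winding number. It counts the periods by which the delay advances around that cycle.

**Definition 5 – cyclic GTW graph.** Fix $t$ and let $W=F(0,t)+1$. The network has a node $(n,\sigma)$ for each pair $n$ and face $\sigma$. It has two kinds of arcs.

- For each $n$ and grid arc $a$, there is an arc from $(n,\mathrm{right}(a))$ to $(n,\mathrm{left}(a))$. Its flow lies in $[-W,w_n(a)]$, and its profit per unit is $P^0(a)$.
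- For each $e=(m,n)$ and face $\sigma$, there is an arc from $(m,\sigma)$ to $(n,\sigma)$. Its flow lies in $[-\kappa/2,\kappa/2]$, and its profit per unit is $-t_e$.

This is the GTW graph wrapped around the torus. The bound $W$ replaces the infinite reverse capacities of [1], and there is no source or sink.

### 3.2 Equivalent problem

We claim that $\Phi(t)$ is the maximum profit of a circulation in this network, and that (1) is equivalent to minimizing $\Phi$ over $r$ integer variables.

### 3.3 Proof of equivalence

**Lemma 1**
(a) Every cyclic path has a potential, unique up to an additive integer.
(b) If $z\in\mathbb Z^{\mathcal F}$ and $P^0+\partial z\ge0$, then $P^0+\partial z$ is a cyclic path.
(c) If $z,z'$ are potentials, any two entries of $z-z'$ differ by at most 2.

*Proof.* The standard description of the homology of the torus says that an integer circulation has the form $\partial z$ exactly when its total displacement is zero. Also, $\partial z=0$ exactly when $z$ is constant. This gives (a).

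For (b), decompose the circulation into simple directed cycles. Their displacements are nonzero, have coordinates that are nonnegative multiples of $K$, and sum to $(K,K)$. So there is one cycle, or there are a full row and a full column. In the second case the two cycles share a node and form one closed walk.

For (c), consider the ring of faces between two consecutive rows. Each cyclic path crosses it by exactly one arc. Going around the ring, $z-z'$ therefore rises by one at most once and falls by one at most once. Its entries on the ring differ by at most 1. The same holds between consecutive columns, and every row ring shares a face with every column ring. ∎

By (a), if $z,z'$ are potentials of $P,Q$, then

$$dist(P,Q)=\tfrac12\min_{s\in\mathbb Z}\|z-z'-s\|_1. \tag{2}$$

Fix a spanning tree $T$ of $G$. Let $S_0$ be the set of twists that vanish on $T$ and lie in $[-2N,2N]$ on the other $r$ edges.

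**Lemma 2** We have $\min f=\min_{t\in\mathbb Z^E}\Phi(t)$. This minimum is attained both in $\{-2,\dots,2\}^E$ and in $S_0$. For any $t$, the paths of a minimizer of $F(\cdot,t)$ satisfy $f\le\Phi(t)$.

*Proof.* By (2), $f(P)=\min_tF(z,t)$ for any potentials $z$ of $P$. This proves the first and last statements.

Take optimal paths, with potentials that vanish on one fixed face. By Lemma 1(c), the entries of $z_m-z_n$ lie in $[-2,2]$, and so does a minimizing $t_e$.

Now add an integer $c_n$ to each $z_n$ and add $c_m-c_n$ to each $t_{(m,n)}$. This leaves $F$ unchanged. Choose the $c_n$ so that $t$ vanishes on $T$. Each remaining entry becomes a signed sum of at most $N$ old entries, taken around a fundamental cycle. ∎

**Lemma 3** Let $t$ be a polynomially bounded twist. In time $M^{1+o(1)}$ one can compute $\Phi(t)$, a minimizer $z$, and a polynomially bounded integer vector $\xi_t$ such that

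$$\Phi(t')\ge\Phi(t)+\langle\xi_t,t'-t\rangle\qquad\text{for all }t'\in\mathbb Z^E. \tag{3}$$

*Proof.* Let $\pi_b(t)$ be the profit of network arc $b$. For an integer labeling $z$ of the nodes, put $u_b=\pi_b(t)+z(\mathrm{tail}\,b)-z(\mathrm{head}\,b)$. On the two kinds of arcs, $u_b$ equals $(P^0+\partial z_n)(a)$ and $z_m(\sigma)-z_n(\sigma)-t_e$, respectively. Define

$$\tilde F(z,t)=\sum_b\max_{\varphi_b}\varphi_bu_b,$$

where each maximum is over the allowed flows on $b$. Every term is nonnegative. If all $z_n$ are potentials, then $\tilde F=F$. Otherwise Lemma 1(b) shows that some arc of the first kind has $u_b\le-1$, so $\tilde F\ge W$.

For a feasible circulation $\varphi$, the labels cancel in $\sum_b\varphi_bu_b$. The same calculation applies to any twist $t'$, so

$$\Phi(t')\ge\langle\pi(t'),\varphi\rangle\qquad\text{for all }t'. \tag{4}$$

Let $\varphi$ be an integer circulation of maximum profit for $t$. With profits negated, its residual network has no negative cycle. Negated shortest-path distances from an added source give an integer labeling $z$ with two properties:

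- $u_b\le0$ whenever $\varphi_b$ is below its upper bound;
- $u_b\ge0$ whenever $\varphi_b$ is above its lower bound.

Thus $\tilde F(z,t)=\langle\pi(t),\varphi\rangle\le\Phi(t)<W$. It follows that $z$ consists of potentials and is optimal, and that (4) is tight at $t$. Let $\xi_t(e)$ be minus the total flow on the arcs of $e$. Then (4) becomes (3).

The network has $O(M)$ arcs and polynomially bounded integer data. On such networks, minimum-cost flow takes time $M^{1+o(1)}$ deterministically [14]. Shortest paths with negative lengths take near-linear expected time [15]. ∎

Lemmas 2 and 3 give our first result.

**Theorem 1** For any prescribed polynomially bounded twist, $F(\cdot,t)$ can be minimized in time $M^{1+o(1)}$. If $G$ is a tree, the choice $t=0$ solves cyclic GTW exactly.

### 3.4 Approximation by one flow

**Theorem 2** On every graph, the paths $\hat P$ computed for $t=0$ satisfy, for every $P$,

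$$f(\hat P)\le\sum_ncost(P_n)+2\kappa\sum_{(m,n)\in E}dist(P_m,P_n).$$

In particular, $\hat P$ is a 2-approximation.

*Proof.* Take potentials $z$ of $P$ and a twist $t$ attaining (2) on every edge. Let $\mu_n$ be the mean entry of $z_n$. Draw $\theta$ uniformly from $[0,1)$ and put $z'_n=z_n-\lfloor\mu_n+\theta\rfloor$. These are potentials of the same paths. For $e=(m,n)$,

$$z'_m-z'_n=(z_m-z_n-t_e)+X_e,\qquad X_e=\lfloor\mu_n+t_e+\theta\rfloor-\lfloor\mu_m+\theta\rfloor.$$

The variable $X_e$ never changes sign, and its mean is $\mu_n+t_e-\mu_m$. Hence

$$|\mathcal F|\cdot\mathbb E|X_e|=|\mathcal F|\,|\mu_m-\mu_n-t_e|\le\|z_m-z_n-t_e\|_1.$$

So $\mathbb E\|z'_m-z'_n\|_1\le2\|z_m-z_n-t_e\|_1$. The claim follows from $f(\hat P)\le\Phi(0)\le\mathbb E\,F(z',0)$. ∎

### 3.5 Exact algorithm

By (3), after evaluating $t$ we may discard every $t'$ with $\langle\xi_t,t'-t\rangle\ge0$. A random $t$ discards many candidates.

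**Lemma 4** Let $S$ be the set of integer points of a bounded convex subset of $\mathbb R^r$. For any vectors $\xi_t$,

$$\sum_{t\in S}\big|\{t'\in S:\langle\xi_t,t'-t\rangle\ge0\}\big|\ge2^{-r-1}|S|^2.$$

*Proof.* By Cauchy–Schwarz, at least $2^{-r}|S|^2$ ordered pairs $(t',t'')\in S^2$ are congruent modulo 2. The midpoint $t$ of such a pair lies in $S$, and $\langle\xi_t,t'-t\rangle+\langle\xi_t,t''-t\rangle=0$. By symmetry, the first term is nonnegative for at least half of these pairs. Each pair is determined by $(t,t')$. ∎

**Theorem 3** For $r\ge1$, cyclic GTW can be solved with probability at least $1-1/M$ using $O(2^rr^2\log^2M)$ applications of Lemma 3 and as many integer linear programs. Each program has $r+1$ variables and encoding length $2^{O(r)}\log^{O(1)}M$.

*Proof.* Regard $S_0$ as a box in $\mathbb Z^r$. Let $J=\lceil\log_2|S_0|\rceil$, and choose a prime $p\in[2^{J+1},2^{J+2}]$. Start with $S=S_0$, stored as a list of inequalities, and repeat the following round.

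1. Draw $j\in\{0,\dots,J+1\}$, $a\in\{0,\dots,p-1\}^r$ and $b\in\{0,\dots,p-1\}$ uniformly and independently.
2. Look for $t\in S$ and $y\in\mathbb Z$ with $0\le\langle a,t\rangle+b-py\le2^j-1$.
3. If a solution is found, apply Lemma 3 to $t$. Restrict $S$ to the points $t'$ with $\langle\xi_t,t'-t\rangle\le-1$.

At the end, return the best solution evaluated. If $S$ has become empty, this solution is optimal by (3) and Lemma 2.

Suppose $S$ is nonempty at the start of a round. Since $p>4N$, distinct points of $S$ are distinct modulo $p$. Given $j$, they therefore pass the test in step 2 pairwise independently, each with probability $\rho=2^j/p$.

Some value of $j$ has $1/4\le\rho|S|\le1/2$. For this value, any given $t\in S$ is the only point that passes with probability at least $\rho(1-\rho|S|)\ge1/(8|S|)$. So each $t\in S$ is evaluated with probability at least $1/(8(J+2)|S|)$.

By Lemma 4, the round removes in expectation at least a fraction $1/(2^{r+4}(J+2))$ of $S$. After $\lceil2^{r+4}(J+2)(J+\ln M)\rceil$ rounds we have $\mathbb E|S|\le1/M$. Finally, $J=O(r\log M)$. ∎

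Integer programs in $d$ variables can be solved in time $(\log 2d)^{O(d)}$ times a polynomial in their length, by a randomized algorithm [16]. The total time is then $(\log(r+2))^{O(r)}M^{1+o(1)}$. The preprint [17] lowers the factor to $2^{O(d)}$, which gives total time $2^{O(r)}M^{1+o(1)}$.

When $|E|=O(r)$, as on grids and complete graphs, this last bound needs no integer programming. It suffices to try the $5^{|E|}$ twists of Lemma 2.

## 4 Hardness results

We now show that the exponential dependence on $r$ and the factor 2 are both needed, under standard hypotheses.

### 4.1 Exact alignment

Call a cyclic path *anchored* if it visits $(0,0)$. It is then an ordinary warping path in the square $[0,K]^2$. In terms of the *time* $\tau=i+j$ and the *height* $h=j-i$, it is the graph of a 1-Lipschitz function on $[0,2K]$.

**Lemma 5** For anchored paths $P,Q$, let $A=\frac12\int|h_P-h_Q|$ and $\delta=\frac12\int(h_P-h_Q)$ be the area and the signed area between them. Then $dist(P,Q)=\min(A,\,K^2-|\delta|)$.

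*Proof.* A potential of $P$ is the indicator of the faces below $P$ minus the indicator of the faces below $P^0$. With this choice, $z_P-z_Q$ has entries in $\{-1,0,1\}$. In (2), $s=0$ gives $A$, and any other $s$ gives $|s|K^2-\mathrm{sign}(s)\,\delta$. ∎

When the two terms of this minimum are nearly equal, the choice between them can serve as a Boolean variable.

**Theorem 4** Let $G$ be any connected graph of cycle rank $r\ge1$. Let $q=r$ if $G$ is bipartite, and $q=\lceil r/2\rceil$ otherwise. Given $G$ and a CNF formula with at most $q$ variables, one can construct in polynomial time a threshold and an instance of cyclic GTW on $G$. The instance has $\kappa=2$ and polynomially bounded node costs. Its optimum is below the threshold if and only if the formula is satisfiable.

*Proof.* Partition $V$ into $V^+$ and $V^-$ so that at least $q$ edges outside the spanning tree $T$ join the two classes. Use the bipartition if there is one, and a greedy cut of the non-tree edges otherwise. Call an edge between the classes a *crossing edge*, and write it as $(m,n)$ with $m\in V^+$. Assign each variable its own crossing edge outside $T$.

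Suppose there are $C\ge1$ clauses, each with exactly $k\ge1$ literals, repeated if necessary. Put $H=2kC+2$ and $\Gamma=HkC$.

**Choices and blocks.** Each vertex $v$ will make a choice $\alpha_{v,c}\in\{1,\dots,k\}$ for each clause $c$. We create a list of *blocks*. Each block belongs to a clause $c$ and is owned by an edge. In each block, every vertex is either *up* or *down*.

A vertex that is not an endpoint of the owner is down if it lies in $V^+$ and up if it lies in $V^-$. The endpoints of the owner behave as follows.

1. *Copy blocks.* For each tree edge, clause $c$ and $2\le\ell\le k$, there are $H$ blocks. In these, each endpoint $v$ is up exactly when $\alpha_{v,c}\ge\ell$.
2. *Literal blocks.* Suppose the $\ell$th literal of $c$ is positive, and its variable has edge $(m,n)$. This edge owns two blocks. In the first, $n$ is down, and $m$ is up exactly when $\alpha_{m,c}\ge\ell$. In the second, $m$ is up, and $n$ is up exactly when $\alpha_{n,c}>\ell$. For a negative literal, exchange $\ge$ and $>$.
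3. *Offset blocks.* The edge $e=(m,n)$ of a variable with $o_e$ occurrences owns $\Gamma-o_e$ further blocks, belonging to the first clause. In these, $m$ is up and $n$ is down.

Raising a choice never turns up into down. The number $\beta$ of blocks is polynomial, and $\beta\ge\Gamma\ge C$.

For a crossing edge $e=(m,n)$, let $\gamma_e$ count the blocks in which $m$ is up and $n$ is down. Since $G$ is simple, a block not owned by $e$ has $m$ down or $n$ up, and does not count. Thus $\gamma_e\le\Gamma$ unless $e$ is a variable edge, in which case $\gamma_e\le\Gamma+o_e$.

Suppose that all vertices make the same choices $\alpha_c$. The two blocks of a literal then contribute $1+[\alpha_c=\ell]$ if it is positive and $1-[\alpha_c=\ell]$ if it is negative. For a variable edge this gives

$$\gamma_e-\Gamma=\sum_{\text{occurrences }(c,\ell)\text{ of }e}\pm[\alpha_c=\ell], \tag{5}$$

with the sign of the literal.

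Next, for arbitrary choices, count the pairs of an edge and a block in which the endpoints of the edge have different states. Except for a copy block and its owner, at most one endpoint has a state that depends on a choice. The count therefore has the form

$$H\Delta(\alpha)+\sum_{v,c}u_{v,c}(\alpha_{v,c}),\qquad \Delta(\alpha)=\sum_{vv'\in T}\sum_c|\alpha_{v,c}-\alpha_{v',c}|, \tag{6}$$

for explicit, polynomially bounded integer functions $u_{v,c}$.

**Ideal paths.** Put

$$B=130k\beta|E|,\qquad K=8\beta B,\qquad L=\Big\lfloor\sqrt{K^2/2-\Gamma B^2}\Big\rfloor.$$

Then $0\le K^2-2L^2-2\Gamma B^2\le4K$ and $L^2>\beta B^2$.

Give each block a time interval of length $2B$. The blocks of a clause are placed consecutively and form its *stretch*. After the $C$ stretches comes a *long interval* of length $2L$. Before, between and after these parts, leave gaps of length $4k+2$, extending the last gap to time $2K$. Everything fits, because $2L+2\beta B<5K/3$ and $(C+2)(4k+2)\le B\le K/3$.

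The *up tent* on an interval is the distance to its nearest end, and the *down tent* is the negative of this. Given $\alpha$, the ideal path of $v$ follows the tent prescribed by its state in each block. On the long interval it follows the up tent if $v\in V^+$ and the down tent otherwise. In the gaps it has height zero. The two tents enclose area $B^2$ on a block and $L^2$ on the long interval.

Apply Lemma 5 to the ideal paths of an edge $e$. If $e$ is not crossing, then $A\le\beta B^2\le K^2/2$, so the distance is $A$. If $e$ is crossing, then $\delta\ge L^2-\beta B^2>0$ and $A+\delta=2L^2+2B^2\gamma_e$. Writing $u_+=\max(u,0)$, the distance is

$$A+\min(0,\,K^2-2L^2-2B^2\gamma_e)=A-2B^2(\gamma_e-\Gamma)_+ \tag{7}$$

up to an error of at most $4K$. The sum of $A$ over all edges is a constant plus $B^2$ times (6).

**Node costs.** On the stretch of clause $c$, *lane* $\ell$ of $v$ is its ideal path for $\alpha_{v,c}=\ell$, raised in height by $4\ell$. By monotonicity, distinct lanes are at least 4 apart at all times. The *allowed* nodes of $v$ are:

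- the node $(0,0)$;
- during a stretch, the nodes of its lanes;
- during the long interval, the nodes of its tent;
- at all other times, the nodes of the open square with $|h|\le4k$.

All of them except $(0,0)$ lie in the open square. A cyclic path must visit column 0, so a path using only allowed nodes is anchored.

Every step has $|\Delta h|+\Delta\tau=2$, whereas changing lanes needs $|\Delta h|+\Delta\tau\ge4$. Such a path therefore uses one lane in each stretch, and so defines choices $\alpha_{v,c}$. Conversely, the gaps are long enough to realize all choices.

At its nodes, the path is within height $4k$ of the corresponding ideal path. At all times it is within $4k+2\le6k$. By Lemma 5, replacing actual paths by ideal paths changes each distance by at most $12kK$.

The path cannot skip the node of its lane at time one after the start of the stretch, because the lane begins with two equal non-diagonal steps. On lane $\ell$, give this node the cost $2B^2(U-u_{v,c}(\ell))$, where $U$ is the largest value of any $u_{v,c}$. Add $4B^2$ if $v$ is vertex 1 and the $\ell$th literal of $c$ is positive.

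All other allowed nodes cost zero. Every remaining node costs more than $2|E|K^2$ plus the sum of the costs just assigned, so an optimal solution uses only allowed nodes.

**The optimum.** By (6) and (7), there is an explicit constant $f_0$ such that every allowed solution satisfies

$$|f-f_0-2B^2\Psi(\alpha)|\le32kK|E|<2B^2,$$

where

$$\Psi(\alpha)=H\Delta(\alpha)+2\,\big|\{c:\text{literal }\alpha_{1,c}\text{ of }c\text{ is positive}\}\big|-2\sum_{\text{variable edges }e}(\gamma_e-\Gamma)_+.$$

If $\Delta(\alpha)\ge1$, then $\Psi\ge H-2kC=2$. If $\Delta(\alpha)=0$, all vertices make the same choices. Write $(\gamma_e-\Gamma)_+=\max_{s_e\in\{0,1\}}s_e(\gamma_e-\Gamma)$ and use (5). This gives

$$\Psi(\alpha)=2\min_s\big|\{c:\text{literal }\alpha_c\text{ of }c\text{ is false under }s\}\big|.$$

Hence $\min\Psi=0$ if the formula is satisfiable, and $\min\Psi\ge2$ otherwise. The threshold is $f_0+2B^2$. ∎

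The exponential time hypothesis (ETH) says that 3-SAT on $q$ variables cannot be solved in time $2^{o(q)}$. Its strong form (SETH) says that no $\varepsilon>0$ allows $k$-SAT to be solved in time $O((2-\varepsilon)^q)$ for every $k$ [18].

**Corollary 1** Consider a family of connected graphs in which, given $\ell$, a member with $\ell\le r=O(\ell)$ can be constructed in time $\ell^{O(1)}$. Examples are ladders ($2\times n$ grids), square grids and complete graphs. On this family, cyclic GTW with arbitrary node costs is NP-hard. Under ETH, it has no algorithm of time $2^{o(r)}M^{O(1)}$. Under SETH, it has no algorithm of time $(2-\varepsilon)^rM^{O(1)}$ on square grids, for any $\varepsilon>0$.

*Proof.* For a formula with $q$ variables, apply Theorem 4 with $\ell=2q$. For the last claim, use the grid with $\lceil\sqrt q\rceil+1$ vertices on a side. It is bipartite and has $q\le r\le q+O(\sqrt q)$. ∎

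### 4.2 Approximate alignment

We use the following consequence of the Unique Games Conjecture [19, 20]. For every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish multigraphs with a cut that misses at most an $\varepsilon$ fraction of the edges from those in which every cut misses at least a $\sqrt\varepsilon/2$ fraction. A proof of the conjecture has been announced [21], but we keep it as a hypothesis.

**Theorem 5** Assume the Unique Games Conjecture, and let $0<\eta<1$. Fix an even $K\ge16/\eta$. A polynomial-time $(2-\eta)$-approximation for cyclic GTW with period $K$, arbitrary node costs and arbitrary graphs implies P = NP.

*Proof.* Take $\kappa=2$, and measure the objective in units of $K^2$. Let diagonal $a$ be the cyclic path with $j-i\equiv a\pmod K$. By (2), the distance between two diagonals is $K$ times the circular distance between their indices.

A vertex of *type* $a$ has cost zero on diagonals $a$ and $a+K/2$, and cost more than $4|E|K^2$ at all other nodes. Any 2-approximation must give it one of these two diagonals. We join vertices of type 0 by two kinds of links.

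- An *equality link* is a path of length two through a new vertex of type 0. Its least cost is 0 if its ends agree and 1 if they differ.
- A *turning link* is a path through new vertices of types $1,2,\dots,K/2-1$, in this order. Each of its $K/2$ edges has circular distance $1$ or $K/2-1$. Its least cost is 1 if its ends differ. If they agree, some edge has distance $K/2-1$, so the cost is at least $2-4/K\ge2-\eta/4$.

Suppose a multigraph with $D$ edges has a cut missing at most $\varepsilon D$ of them. We build a cut in rounds. In each round, consider the subgraph induced by the vertices not yet placed. Let it have $D'$ edges, and put $b=\lfloor\eta D'/(4\varepsilon D)\rfloor$. Stop if $b=0$.

Otherwise, create vertices $v^+,v^-$ of type 0 for each remaining vertex $v$, and join them by $\deg v$ turning links. For each remaining edge $uv$, add $b$ equality links between $u^+$ and $v^-$, and $b$ between $u^-$ and $v^+$.

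Assign $v^+$ a diagonal according to the side of $v$ in the good cut, and assign $v^-$ the other one. This shows that the optimum is at most $2D'+2b\varepsilon D\le2D'(1+\eta/4)$. The approximation algorithm therefore returns a solution of cost at most $(4-\eta)D'$.

Let $X$ be the set of vertices $v$ for which $v^+$ and $v^-$ differ in this solution. The turning links cost at least $(4-\eta/2)D'-\sum_{v\in X}\deg v$. Hence $\sum_{v\in X}\deg v\ge\eta D'/2$, and at least $\eta D'/4$ edges meet $X$.

Call an edge *broken* if one of its equality links has ends that differ. There are at most $4D'/b\le32\varepsilon D/\eta$ broken edges. Place each $v\in X$ on the side given by the diagonal of $v^+$. An unbroken edge that meets $X$ has both endpoints in $X$, on opposite sides. Remove $X$ and continue.

The process stops within $\lceil(4/\eta)\ln(1/\varepsilon)\rceil$ rounds, with fewer than $4\varepsilon D/\eta$ edges left. Place the remaining vertices arbitrarily. The cut misses $O(\eta^{-2}\varepsilon\log(1/\varepsilon))D$ edges, which is less than $\sqrt\varepsilon D/2$ for small $\varepsilon$. Running this many rounds on any input and checking the resulting cut thus distinguishes the two cases. ∎

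## 5 Discussion

The difficulty of cyclic GTW lies entirely in the winding numbers. On a pixel grid there is one for each unit square, and the nonzero ones mark the cores of rotating waves. If these are known, Theorem 1 applies directly.

The results have three limits. First, the number of flows in Theorem 3 has the base 2 that appears in Corollary 1, but the integer programs add a further exponential overhead. We determine the order of the exponent in the total time, and not its constant. Second, the reductions use the freedom of $g$ in the model of [1], and they do not cover scalar curves with $g(u)=u^2$. Third, Theorem 5 uses general graphs, so a factor below 2 may be possible on grids. We report no experiments.

## 6 Conclusion

For periodic curves, the minimum cut of GTW becomes a minimum-cost circulation together with one winding number for each independent cycle of the structure graph. For polynomially bounded integer costs, fixing these numbers at zero gives an almost-linear-time algorithm that is exact on trees and within a factor 2 on every graph. Optimizing them is fixed-parameter tractable in the cycle rank. For arbitrary node costs and under the stated hypotheses, neither the factor 2 nor the exponential dependence on the cycle rank can be avoided.
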